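\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algpseudocode}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathcal A}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\title{Global Acceleration of the Extrapolated Power Method for\\
Tensor $Z$-eigenvalues with Large Shifts or Capped Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pollock and Shroff showed that extrapolation improves the asymptotic rate of the
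shifted symmetric higher-order power method from $\rho$ to $1-\sqrt{1-\rho}$ near a
stable $Z$-eigenpair. Here we give a global theory. If the shift exceeds the standard
convexity threshold by a large enough absolute factor, the unmodified method converges to
an eigenpair from every starting vector and for every extrapolation parameter in
$(-1,0]$, and the local rate applies whenever the limit is stable. The factor, which we do
not evaluate, is independent of the parameter and of the order and dimension of the
tensor. For such shifts, a parameter depending only on $K$ yields a residual of size
$O(K^{-4/7})$ within $K$ steps, uniformly in the dimension and with no nondegeneracy
assumption. Without extrapolation, no dimension-free bound is better than order
$K^{-1/2}$. For every shift beyond the threshold itself, we prove convergence at the same
rates when the parameter is capped by an explicit formula.
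\end{abstract}

% ------------------------------------------------------------------
\section{Introduction}\label{sec:intro}

Eigenvectors of symmetric tensors describe best rank-one approximations, fiber directions
in diffusion imaging, and the components of latent variable models; see \cite{KM11,PS}
and the references there. They are commonly computed by running an iterative method from
many starting vectors. It is therefore important to know how such a method behaves far from
a solution.

\begin{definition}
Let $\A\in\R^{[m,n]}$ be a nonzero symmetric tensor of order $m\ge3$ and dimension $n\ge2$.
Write $\A x^{j}$ for its contraction with $x\in\R^n$ in $j$ modes, and $\Sigma$ for the
unit sphere of $\R^n$. A $Z$-eigenpair is a pair $(\lambda,x)\in\R\times\Sigma$ with
$\A x^{m-1}=\lambda x$. The residual of $x\in\Sigma$ is $r(x)=\A x^{m-1}-(\A x^m)x$.
\end{definition}

The shifted symmetric higher-order power method (S-SHOPM) of Kolda and Mayo \cite{KM11},
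which builds on \cite{KR}, repeatedly normalizes $G(x)=x+\A x^{m-1}/\alpha$. When the
shift $\alpha$ satisfies
\begin{equation}\label{eq:beta}
|\alpha|>\beta,\qquad \beta=\beta(\A)=(m-1)\max_{x\in\Sigma}\rho(\A x^{m-2}),
\end{equation}
where $\rho(\cdot)$ is the spectral radius, every accumulation point of the iterates is an
eigenvector. Pollock and Shroff \cite{PS} introduced the following extrapolated version.
We allow its parameter to vary with $k$, and we divide its update by $|\alpha|$, which does not change
the iterates. Taking $\gamma_k=0$ gives S-SHOPM.

\begin{algorithm}[ES-SHOPM]\label{alg:es}
Given $\A$, a shift $\alpha\neq0$, parameters $\gamma_k\in[-1,0]$ and $x_0\in\Sigma$:
\begin{algorithmic}[1]
\State $G_{-1}\gets G(x_0)$, so that the first step is an S-SHOPM step
\For{$k=0,1,\ldots$}
\State $G_k\gets G(x_k)$, \ $\lambda_k\gets\A x_k^m$
\State $u_{k+1}\gets(1-\gamma_k)G_k+\gamma_kG_{k-1}$
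\State $x_{k+1}\gets u_{k+1}/\|u_{k+1}\|$
\EndFor
\end{algorithmic}
\end{algorithm}

The main theorem of \cite{PS} is local. Near a stable eigenpair at which S-SHOPM has rate
$\rho$, it gives the rate $\rho_\gamma$ of ES-SHOPM with constant parameter $\gamma$, and
a parameter $\gamma_{opt}$ with rate $1-\sqrt{1-\rho}$. Global convergence is left there for
future work, and the dynamic parameter choice proposed there is supported by experiments.

Our main result, theorem \ref{thm:main}, makes this theory global. It assumes
$|\alpha|\ge C_0\beta$, where $C_0$ is an absolute constant that we do not evaluate. For each
constant $\gamma\in(-1,0]$ and each $x_0$, the iterates then converge to an eigenvector, with
rate at most $\rho_\gamma$ if the limit is stable. The acceleration is also global. With
$\gamma=-1+K^{-1/7}$ and $\|\A\|=\max_{x\in\Sigma}|\A x^m|$,
\begin{equation}\label{eq:introrate}
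\min_{k<K}\|r(x_k)\|\le C\,\|\A\|\sqrt{|\alpha|/\beta}\;K^{-4/7},
\end{equation}
where $C$ is absolute. For a fixed ratio $|\alpha|/\beta$, a relative residual $\epsilon$
therefore costs $O(\epsilon^{-7/4})$ tensor-vector products. We show that for each order
$m$, S-SHOPM needs order $\epsilon^{-2}$ products on suitable tensors of large dimension, even with the adaptive
shifts of \cite{KM14}. Finally, theorem \ref{thm:cap} covers the whole range
\eqref{eq:beta}. There the parameter is capped by an explicit formula costing $O(n)$
operations, the cap is eventually inactive at a stable limit, and \eqref{eq:introrate} holds with an
extra factor $(1-\beta/|\alpha|)^{-3}$.

Convergence proofs for nonconvex momentum methods usually tie the step size to the momentum
\cite{JLL,OCBP,WCP}. Here such a restriction would read
$1+\gamma\gtrsim\beta/|\alpha|$, and it would remove the gain from extrapolation. Indeed,
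$1-\rho=\mu/|\lambda+\alpha|$ for a gap $\mu$ that does not depend on $\alpha$, and
$1+\gamma_{opt}\le2\sqrt{1-\rho}$. Using $\gamma_{opt}$ would thus require
$|\alpha|\gtrsim\beta^2/\mu$, so that $\sqrt{1-\rho}\lesssim\mu/\beta$. But $\mu/\beta$ is already the
order of $1-\rho$ for S-SHOPM with $|\alpha|=2\beta$. This is why it matters that $C_0$ does
not depend on $\gamma$.

The exponent $7/4$ is familiar from nonconvex optimization. Up to logarithms in some cases,
it has been obtained with negative curvature steps \cite{CDHS}, also on manifolds \cite{CB},
with restarts \cite{LL}, with random parameters \cite{Her}, with velocity control \cite{US},
and with a special step size rule \cite{HJ}. The work closest to \eqref{eq:introrate} is that of
Okamura, Marumo and Takeda \cite{OMT}, from whom we take the scaling $K^{-1/7}$ of the
friction. They treat a time average of the heavy-ball differential equation, and raise the
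questions of discretization and of removing the average. Our bound holds at an actual iterate of an unmodified
constant-parameter recurrence. We do not claim that it is optimal among all algorithms: a more elaborate
Euclidean method reaches $\epsilon^{-5/3}$ up to a logarithm when third derivatives are
Lipschitz \cite{CDHS}. Other approaches to tensor eigenproblems include trust-region methods
\cite{HCD} and sequence transformations \cite{CRT}.

The proof rests on an energy inequality that persists as the friction $1+\gamma$ tends to
zero. The difference $G_k-G_{k-1}$ dissipates energy in the manner of Hessian-driven damping
\cite{AABR}. The discretization error is removed by modifying the energy, an idea from
geometric integration \cite{HLW} that is applied to momentum methods in \cite{MJ,Verlet}.
The point specific to our setting is that $\A x^m$ is a trigonometric polynomial on each
great circle. The modification can then be made exact along great circles, and a sampling
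inequality bounds all remaining errors by the dissipation.

Section \ref{sec:bg} collects background. Section \ref{sec:extrap} proves the energy
inequality and a residual estimate, and ends with the main theorem. Section \ref{sec:dynamic}
treats capped and dynamic parameters. Section \ref{sec:examples} gives the lower bound for S-SHOPM
and shows that the first step of algorithm \ref{alg:es} cannot be arbitrary.

% ------------------------------------------------------------------
\section{Background theory}\label{sec:bg}

Condition \eqref{eq:beta} is assumed until section \ref{sec:examples}. The letters $C$ and $c$
denote positive absolute constants that may change from line to line. The constants in
$O(\cdot)$ are also absolute; in particular, they do not depend on $m$ or $n$.

\subsection{Scaling and elementary bounds}

By Banach's theorem \cite{Ban}, the multilinear form defined by $\A$ is bounded by $\|\A\|$
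on all $m$-tuples of unit vectors. Hence $\beta=(m-1)\|\A\|$. Put
\[
\delta=\sqrt{\frac{m\|\A\|}{|\alpha|}},\quad \sigma=1-\frac{\beta}{|\alpha|},\quad
f(x)=\frac{\A x^m}{m\alpha},\quad \ell(x)=1+mf(x),\quad g(x)=\frac{r(x)}{\alpha},
\]
and $P(x)=I-xx^T$. Then
\begin{equation}\label{eq:units}
\delta^2\le\tfrac32\,\beta/|\alpha|,\qquad |\alpha|\,\delta/m\le\|\A\|\sqrt{|\alpha|/\beta}.
\end{equation}
For $x\in\Sigma$, the vector $g(x)\perp x$ is the gradient of $f$ on the sphere, and
$G(x)=\ell(x)x+g(x)$. Differentiating and using Banach's theorem gives, on $\Sigma$,
\begin{equation}\label{eq:sphere}
|f|\le\frac{\delta^2}{m^2},\quad \|g\|\le\frac{\delta^2}{m},\quad
\frac12\le\ell\le\|G\|\le\frac32,\quad \|g(x)-g(y)\|\le2\delta^2\|x-y\|,
\end{equation}
and, on the closed unit ball,
\begin{equation}\label{eq:ball}
\sigma I\preceq G'(x)\preceq2I,\qquad\|G'(x)-G'(y)\|\le m\|x-y\|.
\end{equation}

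\subsection{Local convergence}

For $x\in\Sigma$ let $J(x)=P(x)G'(x)P(x)/\ell(x)$. This matrix is symmetric and
$0\preceq J(x)\preceq4I$. At an eigenvector it is the Jacobian of S-SHOPM. We call an
eigenvector $x_*$ \emph{stable} if $\rho(J(x_*))<1$. In the terminology of \cite{KM11}, this
means negative stable if $\alpha>0$ and positive stable if $\alpha<0$. Stable eigenvectors are
isolated.

\begin{theorem}[{\cite[lemma 3.2, theorem 3.5 and its proof]{PS}}]\label{thm:PS}
Let $x_*$ be stable, $J=J(x_*)$, $\rho=\rho(J)$ and $\gamma_{opt}=(\rho-2+2\sqrt{1-\rho})/\rho$.
For a constant parameter $\gamma\in[-1,0]$, the map $(x_k,x_{k-1})\mapsto(x_{k+1},x_k)$ has at
$(x_*,x_*)$ the Jacobian $J_\gamma$, with spectral radius $\rho_\gamma$, given by
\[
J_\gamma=\begin{pmatrix}(1-\gamma)J&\gamma J\\ I&0\end{pmatrix},\qquad
\rho_\gamma=\begin{cases}
\frac12\big((1-\gamma)\rho+\sqrt{(1-\gamma)^2\rho^2+4\gamma\rho}\,\big),&\gamma\ge\gamma_{opt},\\
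\sqrt{-\gamma\rho},&\gamma\le\gamma_{opt}.\end{cases}
\]
The least value of $\rho_\gamma$ is $1-\sqrt{1-\rho}$, attained at $\gamma_{opt}$.
\end{theorem}

\subsection{Two classical inequalities}

\begin{theorem}[Bernstein; see {\cite[chapter 11]{Boas}}]\label{thm:bern}
If an entire function $\psi$ of exponential type at most $\tau$ is bounded on $\R$, then
$\sup_\R|\psi'|\le\tau\sup_\R|\psi|$.
\end{theorem}

The next statement follows from the gradient inequality for analytic functions and the compactness of $\Sigma$.

\begin{theorem}[\L ojasiewicz \cite{Loj}]\label{thm:loj}
For each $f_*\in\R$ there are $\nu\in[\frac12,1)$ and $A>0$ such that
$|f(x)-f_*|^\nu\le A\|g(x)\|$ for all $x\in\Sigma$ with $f(x)$ sufficiently close to $f_*$.
\end{theorem}

% ------------------------------------------------------------------
\section{Extrapolation method}\label{sec:extrap}

Set $b_k=-\gamma_k\in[0,1]$, and put $x_k=x_0$ and $b_k=0$ for $k<0$. A subscript $k$ on
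$f,\ell,g,r,G,P$ means evaluation at $x_k$. Let
\[
w_k=x_k-x_{k-1},\qquad p_k=G_k-G_{k-1},\qquad\text{so that}\qquad u_{k+1}=G_k+b_kp_k .
\]
Let $\theta_k$ be the angle between $x_{k-1}$ and $x_k$. Then
$\|w_k\|\le\theta_k\le2\|w_k\|$ and $\sigma\|w_k\|\le\|p_k\|\le2\|w_k\|$. Since $P_ku_k=0$,
\begin{equation}\label{eq:gp}
g_k=P_k(p_k-b_{k-1}p_{k-1}),\qquad\|g_k\|\le2(\theta_k+\theta_{k-1})\qquad(k\ge1).
\end{equation}
In subsections \ref{sub:circles} and \ref{sub:energy} we assume $\delta\le\delta_0$. The
absolute constant $\delta_0>0$ is decreased finitely many times, and doing so never increases a constant $C$.

\subsection{Estimates along great circles}\label{sub:circles}

We measure the size of a function $h:\R\to\R^n$ near $t=0$ by a maximal function of
Peetre type \cite{Pee}:
\[
\|h\|_W=\sup_{t\in\R}\frac{\|h(t)\|}{W(t)},\qquad W(t)=(1+\delta|t|)^4 .
\]
The following properties of such maximal functions are standard.

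\begin{lemma}\label{lem:bern}
If $h$ is a trigonometric polynomial with frequencies at most $6\delta$, then
$\|h'\|_W\le160\,\delta\|h\|_W$ and $\|h\|_W\le4\sup_{j\in\Z}\|h(j)\|/W(j)$.
\end{lemma}

\begin{proof}
Fix $t_0\in\R$ and a unit vector $z$. The function
$\psi(t)=\ip{z}{h(t_0+t)}\big(\sin(\delta t)/(\delta t)\big)^4$ has exponential type at most
$10\delta$. Since $W(t_0+t)\le W(t_0)W(t)$ and $(1+|s|)|\sin s|\le2|s|$, it is bounded on $\R$ by
$16W(t_0)\|h\|_W$. As $\psi'(0)=\ip{z}{h'(t_0)}$, theorem \ref{thm:bern} gives the first claim.

If $j$ is an integer nearest to $t$, then $W$ varies by a factor of at most $2$ between $j$
and $t$. Hence $\|h(t)\|/W(t)\le2\|h(j)\|/W(j)+\|h'\|_W$, and the last term is at most
$\frac12\|h\|_W$.
\end{proof}

For $x\in\Sigma$ and $v\perp x$, let $\exp_x(v)=x\cos\|v\|+v\sin\|v\|/\|v\|$. The
differential of $\exp_x$ has singular values $1$ and $|\sin\|v\||/\|v\|$, so $\exp_x$ is $1$-Lipschitz.
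Define
\[
Q(x,v)=\|h\|_W,\qquad\text{where } h(t)=g(\exp_x(tv)).
\]
This $h$ has frequencies at most $(m+1)\|v\|$, so lemma \ref{lem:bern} applies when
$m\|v\|\le4\delta$. By \eqref{eq:sphere},
\begin{equation}\label{eq:Q}
Q(x,v)\le\delta^2/m,\qquad Q(x,0)=\|g(x)\|,\qquad|Q(x,v')-Q(x,v)|\le2\delta\|v'-v\| .
\end{equation}
Next we write the error of the trapezoidal rule on a great circle as an exact difference.

\begin{lemma}\label{lem:trap}
There is a function $R(x,v)$, defined for $x\in\Sigma$ and $v\perp x$ with $m\|v\|\le4\delta$,
such that $R(x,0)=0$ and, for $\Gamma(t)=\exp_x(tv)$ and $\varphi=f\circ\Gamma$,
\begin{gather}
\tfrac12\big(\varphi'(0)+\varphi'(1)\big)=\varphi(1)-\varphi(0)+R(\Gamma(1),\Gamma'(1))-R(x,v),\label{eq:trap}\\
|R(x,v')-R(x,v)|\le C\delta\big(Q(x,v)+\delta\|v'-v\|\big)\|v'-v\|.\label{eq:Rlip}
\end{gather}
\end{lemma}

\begin{proof}
Take the full Euler--Maclaurin series
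$R(x,v)=\sum_{j\ge1}\frac{B_{2j}}{(2j)!}\varphi^{(2j)}(0)$, where the Bernoulli numbers
satisfy $|B_{2j}|/(2j)!\le4(2\pi)^{-2j}$. Let $\theta=\|v\|$. The function $\varphi$ is a linear
combination of exponentials $e^{zt}$ with $|z|\le m\theta<2\pi$. For each of these the series
converges, and \eqref{eq:trap} is the identity
$\frac z2\coth\frac z2=1+\sum_{j\ge1}B_{2j}z^{2j}/(2j)!$ multiplied by $e^z-1$.

The derivative of $\varphi(t)$ with respect to $v$ in a unit direction $y\perp x$ is
$t\ip{h(t)}{V(t)}$, where $h=g\circ\Gamma$ and $V(t)=\exp_x'(tv)y$. If $y=v/\theta$ then
$V=\Gamma'/\theta$, and if $y\perp v$ then $V(t)=y\sin(\theta t)/(\theta t)$. By linearity,
$\|V^{(i)}(0)\|\le2(2\delta)^i$ for every unit $y$ and $i\ge0$. Lemma \ref{lem:bern} gives
$\|h^{(i)}(0)\|\le(160\delta)^iQ(x,v)$. By the Leibniz rule, the directional derivative of
$\varphi^{(2j)}(0)$ is at most $4j(162\delta)^{2j-1}Q(x,v)$ in modulus. The differentiated series thus
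converges uniformly, and $\|\nabla_vR(x,v)\|\le C\delta Q(x,v)$. Integrating from $v$ to $v'$ and using
\eqref{eq:Q} gives \eqref{eq:Rlip}.
\end{proof}

\subsection{The energy inequality}\label{sub:energy}

Define the incoming and outgoing velocities $v_k^-,v_k^+\perp x_k$, of lengths $\theta_k$ and
$\theta_{k+1}$, by $x_{k-1}=\exp_{x_k}(-v_k^-)$ and $x_{k+1}=\exp_{x_k}(v_k^+)$. Put
\[
a_k=v_k^+-v_k^-,\qquad d_k=g_k-P_kg_{k-1},\qquad q_k=\delta\,Q(x_k,v_k^-).
\]
We first rewrite one step of ES-SHOPM as an equation for the acceleration $a_k$.

\begin{lemma}\label{lem:motion}
Suppose $m\theta_k\le4\delta$. Then $u_{k+1}\ne0$,
\begin{equation}\label{eq:diffs}
\|g_k-g_{k-1}\|+\|d_k\|+|\ell_k-\ell_{k-1}|\le Cq_k,\qquad
\theta_{k+1}\le\theta_k+C(\|g_k\|+q_k),
\end{equation}
and there is $\kappa_k$ with $(1-b_k+\theta_k^2)/7\le\kappa_k\le1$ such that
\begin{equation}\label{eq:motion}
\ell_ka_k=-\ell_k\kappa_kv_k^-+g_k+b_kd_k+e_k,\qquad
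\|e_k\|\le C\big(\theta_kq_k+\theta_k^2\|g_k\|+\|g_k\|^2+q_k^2\big).
\end{equation}
\end{lemma}

\begin{proof}
We omit the subscript $k$. On $[-1,0]$, the function $h(t)=g(\exp_x(tv^-))$ satisfies
$\|h\|\le2q/\delta$ and $\|h'\|\le Cq$. Hence $\|d\|\le\|g-g_{k-1}\|\le Cq$ and
$|\ell-\ell_{k-1}|\le m\theta\cdot2q/\delta\le8q$.

Write $u_{k+1}=\ell(u^0+y)$, where
\[
u^0=(1+b)x-bx_{k-1},\qquad \ell y=g+b(g-g_{k-1})+b(\ell-\ell_{k-1})x_{k-1}.
\]
Then $\ip{u^0}{x}=1+b(1-\cos\theta)$ and $Pu^0=b\,v^-\sin\theta/\theta$. Also
\begin{equation}\label{eq:y}
|\ip yx|\le Cq,\qquad\|y\|\le C(\|g\|+q),\qquad \ell Py=g+bd+O(\theta q).
\end{equation}
In particular $\ip{u^0+y}{x}\ge\frac12$, so $u_{k+1}\ne0$.

If $\ip ux>0$, then $u/\|u\|=\exp_x(\Psi(z))$, where $z=Pu/\ip ux$ and
$\Psi(z)=z\arctan\|z\|/\|z\|$. This map satisfies $\|\Psi'(z)-I\|\le\|z\|^2$. Let $z^0$ and $z$
correspond to $u^0$ and $u^0+y$, so that $v^+=\Psi(z)$. We have $\|z^0\|\le b\sin\theta$ and
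\[
z-z^0=\frac{Py-\ip yx z^0}{\ip{u^0+y}{x}}=Py+O\big((\theta^2+q)\|y\|+\theta q\big).
\]
Thus $\|z-z^0\|\le C\|y\|$, and $\theta_{k+1}\le\|z\|$ gives the rest of \eqref{eq:diffs}.

Finally, $\Psi(z^0)=(1-\kappa)v^-$ with $0\le1-\kappa\le b\sin\theta/\theta\le b(1-\theta^2/7)$;
we take $\kappa=1-b$ if $\theta=0$. This gives the bounds on $\kappa$. Now
\[
v^+=(1-\kappa)v^-+(z-z^0)+O\big((\theta^2+\|y\|^2)\|y\|\big),
\]
and \eqref{eq:motion} follows from \eqref{eq:y}.
\end{proof}

The quantity $q_k$ involves $g$ at points that the iteration does not visit. The next lemma,
a sampling inequality of Plancherel--P\'olya type along a polygonal path, controls it by
values on the path.

\begin{lemma}\label{lem:sample}
Let $0\le k_0\le k_1$, and suppose $m\theta_k\le4\delta$ for $k_0\le k\le k_1+1$. Then
\[
\sum_{k=k_0}^{k_1}q_k^2\le C\delta\sum_{k=k_0}^{k_1}\big(\|g_k\|^2+\|a_k\|^2\big)+CS,\qquad
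S=\|g_{k_0}\|^2+\|g_{k_1}\|^2+\delta^2(\theta_{k_0}^2+\theta_{k_1+1}^2).
\]
\end{lemma}

\begin{proof}
For this proof only, replace $x_j$ by $\exp_{x_{k_0}}((j-k_0)v_{k_0}^-)$ for $j<k_0$, and by
$\exp_{x_{k_1}}((j-k_1)v_{k_1}^+)$ for $j>k_1$. No quantity in the statement changes, and now
$a_j=0$ outside $[k_0,k_1]$.

Let $\Gamma_i(t)=\exp_{x_i}((t-i)v_i^-)$. Then $\Gamma_i(i)=x_i$ and
$\Gamma_{i+1}(t)=\exp_{x_i}((t-i)v_i^+)$, so $\|\Gamma_{i+1}(t)-\Gamma_i(t)\|\le|t-i|\,\|a_i\|$.
For integers $j,k$ with $s=|j-k|$, telescoping gives
$\|\Gamma_k(j)-x_j\|\le s\sum_{|i-k|\le s}\|a_i\|$. By \eqref{eq:sphere} and the Cauchy--Schwarz inequality,
\[
\|g(\Gamma_k(j))\|^2\le2\|g_j\|^2+24(\delta s)^3\sum_{|i-k|\le s}\|a_i\|^2 .
\]
Divide by $W(s)^2=(1+\delta s)^8$ and take the supremum over $j$. Lemma \ref{lem:bern} yields
\[
q_k^2\le C\delta^2\sum_{i\in\Z}(1+\delta|i-k|)^{-5}\big(\|g_i\|^2+\|a_i\|^2\big).
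\]
Now sum over $k\in[k_0,k_1]$. An index $i\in[k_0,k_1]$ receives total weight at most $C\delta$.
An index $i$ at distance $s\ge1$ from this interval receives weight at most
$C\delta(1+\delta s)^{-4}$, and $\|g_i\|^2\le C(1+\delta s)^2S$ by \eqref{eq:sphere}. These outer
indices contribute at most $C\delta S\sum_{s\ge1}(1+\delta s)^{-2}\le CS$.
\end{proof}

We can now prove the energy inequality. The dissipation at step $k$ is measured by
$E_k=(\kappa_k\theta_k^2+\|g_k\|^2)^{1/2}$.

\begin{prop}\label{prop:energy}
Let $\delta\le\delta_0$. For any $x_0\in\Sigma$ and any $b_k\in[0,1]$, algorithm \ref{alg:es}
is well defined, $m\theta_k\le3\delta$ for all $k$, and for $0\le k_0\le k_1$,
\begin{equation}\label{eq:energy}
\frac13\theta_{k_1+1}^2+\frac18\sum_{k=k_0}^{k_1}E_k^2\le
f_{k_1}-f_{k_0}+\theta_{k_0}^2+C\big(\|g_{k_0}\|^2+\|g_{k_1}\|^2\big).
\end{equation}
\end{prop}

\begin{proof}
We first prove \eqref{eq:energy} assuming $m\theta_k\le4\delta$ for $k_0\le k\le k_1+1$.
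All sums are over $k_0\le k\le k_1$. The numbers $\|g_k\|$, $\kappa_k\theta_k$, $(1-b_k)\theta_k$ and
$\theta_k^2$ are at most $7E_k$. Since $|\ell_k-1|\le\delta^2$, equation \eqref{eq:motion} gives
\begin{equation}\label{eq:a}
a_k=-\kappa_kv_k^-+g_k+O(\delta E_k+q_k),\qquad\|a_k\|\le C(E_k+q_k).
\end{equation}
Insert the second bound in lemma \ref{lem:sample} and absorb $C\delta\sum q_k^2$ on the left. This gives
$\sum q_k^2\le C\delta\sum E_k^2+CS$. Let $N_k$ stand for any term that is
$O(\delta E_k^2+E_kq_k+q_k^2)$. By Young's inequality, for $\delta_0$ small,
\begin{equation}\label{eq:neg}
\sum|N_k|\le\Big(\frac1{16}+C\delta\Big)\sum E_k^2+C\sum q_k^2\le\frac18\sum E_k^2+CS .
\end{equation}

Take the inner product of \eqref{eq:motion} with
$\bar v_k=\frac12(v_k^-+v_k^+)=v_k^-+\frac12a_k$. By \eqref{eq:diffs}, the left side is
\[
\tfrac12\ell_k(\theta_{k+1}^2-\theta_k^2)=\tfrac12\ell_k\theta_{k+1}^2-\tfrac12\ell_{k-1}\theta_k^2+N_k .
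\]
We have $\ip{e_k}{\bar v_k}=N_k$. To see this, use $\|\bar v_k\|\le\theta_k+C(\|g_k\|+q_k)$ for the
term $\theta_kq_k$ in the bound on $e_k$, and $\|\bar v_k\|\le4\delta$ for the other three terms.

Next, $v_k^-=\cos\theta_k\,v_{k-1}^+-\theta_k\sin\theta_k\,x_{k-1}$, so
$\ip{g_{k-1}}{v_k^-}=\cos\theta_k\ip{g_{k-1}}{v_{k-1}^+}$. Both $\theta_k^3\|g_{k-1}\|$ and
$\|d_k\|((1-b_k)\theta_k+\|a_k\|)$ are of type $N_k$. Therefore
\[
b_k\ip{d_k}{\bar v_k}=\ip{d_k}{v_k^-}+N_k
=\ip{g_k}{v_k^+}-\ip{g_{k-1}}{v_{k-1}^+}-\ip{g_k}{a_k}+N_k .
\]
The term $\ip{g_k}{a_k}$ provides damping even when $b_k=1$. Combining it with the friction
term and using \eqref{eq:a} and $\kappa_k\le1$,
\[
\ell_k\kappa_k\ip{v_k^-}{\bar v_k}+\ip{g_k}{a_k}
=\kappa_k\Big(1-\frac{\kappa_k}2\Big)\theta_k^2-\frac{\kappa_k}2\ip{g_k}{v_k^-}+\|g_k\|^2+N_k
\ge\frac14E_k^2+N_k .
\]
It remains to sum $\ip{g_k}{\bar v_k}$. Let $R_k^\pm=R(x_k,v_k^\pm)$. Applying \eqref{eq:trap} on
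each arc between $x_{k_0}$ and $x_{k_1}$ gives
\[
\sum\ip{g_k}{\bar v_k}=f_{k_1}-f_{k_0}+\sum(R_k^--R_k^+)
+\tfrac12\ip{g_{k_0}}{v_{k_0}^-}+\tfrac12\ip{g_{k_1}}{v_{k_1}^+}-R_{k_0}^-+R_{k_1}^+ .
\]
By \eqref{eq:Rlip}, $|R_k^--R_k^+|\le C(q_k+\delta^2\|a_k\|)\|a_k\|$, which is of type $N_k$.

Now add these relations. For the end terms use
$\|g_{k_0-1}\|\le\|g_{k_0}\|+2\delta^2\theta_{k_0}$, and the bound
$|R(x,v)|\le C\delta(\|g(x)\|+\delta\|v\|)\|v\|$ that follows from \eqref{eq:Rlip}. With \eqref{eq:neg},
\[
\tfrac12\ell_{k_1}\theta_{k_1+1}^2+\tfrac18\sum E_k^2\le
f_{k_1}-f_{k_0}+\tfrac12\ell_{k_0-1}\theta_{k_0}^2
+C\big(\|g_{k_0}\|\theta_{k_0}+\|g_{k_1}\|\theta_{k_1+1}+S\big).
\]
Since $C\|g\|\theta\le\frac1{12}\theta^2+3C^2\|g\|^2$ and $\delta$ is small, \eqref{eq:energy} follows.

We remove the assumption on the angles by induction, starting from $\theta_0=0$. Suppose
$m\theta_k\le3\delta$ for $k\le k_1$. By lemma \ref{lem:motion}, \eqref{eq:sphere} and \eqref{eq:Q},
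the iterate $x_{k_1+1}$ is defined and $m\theta_{k_1+1}\le3\delta+C\delta^2\le4\delta$. So
\eqref{eq:energy} applies with $k_0=0$, and it gives
$m^2\theta_{k_1+1}^2\le6\delta^2+C\delta^4\le9\delta^2$.
\end{proof}

\subsection{Bounding the residual by the steps}\label{sub:res}

This subsection needs only \eqref{eq:beta}, and applies to any well-defined run of algorithm
\ref{alg:es}. We show that where the iteration moves slowly, the residual is much smaller than
\eqref{eq:gp} suggests. Fix $\eta\in(0,1)$, and put $b=1-\eta$ and $\omega=1-\eta/4$. We start
with the linear recurrence, whose matrix may have eigenvalues on both sides of $1$.

\begin{lemma}\label{lem:linear}
Let $J$ be symmetric positive semidefinite, let $(s_j)_{j\in\Z}$ be a bounded sequence in $\R^n$, and put
$\xi_j=s_{j+1}-J((1+b)s_j-bs_{j-1})$. Then
\[
\|s_1-s_0\|\le\eta\|s_0\|+5\,\Xi,\qquad\Xi=\sum_{j\in\Z}\omega^{|j|}\|\xi_j\| .
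\]
\end{lemma}

\begin{proof}
By diagonalization and Minkowski's inequality, it suffices to treat a scalar $J=\mu\ge0$. Let
$z_1,z_2$ be the roots of $z^2-\mu(1+b)z+\mu b$, and let $z_*=2b/(1+b)\in[1-\eta,1-\eta/2]$. If
$\mu\le4b/(1+b)^2$, the roots are conjugate and have modulus $\sqrt{\mu b}\le z_*$. Otherwise the
polynomial is negative at $z_*$, and we label the roots so that $0\le z_2\le z_*\le z_1$.

In both cases $|z_2|\le\omega$. The bounded sequence $y_j=s_{j+1}-z_1s_j$ satisfies
$y_j=z_2y_{j-1}+\xi_j$, so $y_j=\sum_{i\le j}z_2^{j-i}\xi_i$. Thus
\begin{equation}\label{eq:lin}
|y_j|\le\omega^{-|j|}\,\Xi,\qquad s_1-s_0=y_0+(z_1-1)s_0 .
\end{equation}
In the conjugate case, $s_0=\sum_{j\ge1}z_1^{j-1}y_{-j}$, so
$|s_0|\le\Xi/(\omega-|z_1|)\le2\Xi/(1-|z_1|)$. Moreover,
\[
0\le1-\re z_1=1-\mu(1+b)/2\le1-\mu b\le2(1-|z_1|).
\]
Taking real parts in \eqref{eq:lin} gives $|s_1-s_0|\le5\Xi$.

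In the other case, if $z_1\le1+\eta$, then $|z_1-1|\le\eta$ and \eqref{eq:lin} gives the claim. If
$z_1>1+\eta$, then $s_0=-\sum_{j\ge0}z_1^{-j-1}y_j$. Hence
$|s_0|\le\Xi/(z_1-\omega^{-1})\le2\Xi/(z_1-1)$, and $|s_1-s_0|\le3\Xi$.
\end{proof}

We apply this to the steps $w_j$, with the matrix frozen at one iterate. Fix $k\ge1$, write
$J=J(x_k)$, and define
\[
M_k=\sum_{i\in\Z}\omega^{|i-k|/2}\theta_i,\qquad
\Delta_j=\sum_{|i-k|\le|j-k|+1}\theta_i,\qquad
\eps_j=m\Delta_j(\theta_{j-1}+\theta_j+\theta_{j+1}).
\]
Since $\omega\ge\frac34$, we have $\omega^{|j-k|/2}\Delta_j\le2M_k$, and therefore
\begin{equation}\label{eq:epssum}
\sum_{j\in\Z}\omega^{|j-k|}\eps_j\le CmM_k^2 .
\end{equation}

\begin{lemma}\label{lem:freeze}
For $j\ge1$, $i\in\{j-1,j\}$, and $z$ on the segment from $x_{i-1}$ to $x_i$,
\begin{gather}
G'(z)w_i=\ell_kJw_i+O(m\Delta_j\theta_i),\qquad p_i=\ell_kJw_i+O(m\Delta_j\theta_i),\label{eq:pJ}\\
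w_{j+1}=J\big((1+b_j)w_j-b_{j-1}w_{j-1}\big)+O(\eps_j).\label{eq:rec}
\end{gather}
\end{lemma}

\begin{proof}
The points $x_{j-2},x_{j-1},x_j$ lie within $\Delta_j$ of $x_k$, so
$\|G'(z)-G'(x_k)\|\le m\Delta_j$. Since $w_i\perp x_i+x_{i-1}$, we have
$\|w_i-P_kw_i\|=|\ip{w_i}{x_k}|\le\Delta_j\theta_i$. Also $P_kG'(x_k)x_k=(m-1)g_k$, and
$\|g_k\|\le2\Delta_j$ by \eqref{eq:gp}. As $G'(x_k)$ is symmetric, these facts give the first part of
\eqref{eq:pJ}. Integration along the segment gives the second.

If $\Delta_j\ge c$, then \eqref{eq:rec} holds simply because $\|J\|\le4$. Otherwise, note that $u_j$ and
$u_{j+1}$ equal $\ell_kx_k+O(\Delta_j)$. For $c$ small, the derivative of $u\mapsto u/\|u\|$ on the
segment between them is $P_k/\ell_k+O(\Delta_j)$. Since
$u_{j+1}-u_j=(1+b_j)p_j-b_{j-1}p_{j-1}$, relation \eqref{eq:rec} follows from \eqref{eq:pJ}.
\end{proof}

\begin{prop}\label{prop:res}
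For $k\ge1$, with $Y_k=\sum_j\omega^{|j-k|}|b_j-b|\,\theta_j$,
\begin{equation}\label{eq:res}
\|g_k\|\le C\big(\eta\theta_{k-1}+mM_k^2+\omega^k\theta_1+Y_k\big).
\end{equation}
\end{prop}

\begin{proof}
Let $\xi_j=w_{j+1}-J((1+b)w_j-bw_{j-1})$. Then $\xi_j=0$ for $j<0$, and $\|\xi_0\|\le\theta_1$. For
$j\ge1$, relation \eqref{eq:rec} gives
$\|\xi_j\|\le C(\eps_j+|b_j-b|\theta_j+|b_{j-1}-b|\theta_{j-1})$. By lemma \ref{lem:linear} with
$s_j=w_{j+k-1}$, and by \eqref{eq:epssum}, the right side of \eqref{eq:res} bounds $\|w_k-w_{k-1}\|$.
By \eqref{eq:gp} and \eqref{eq:pJ},
\[
\|g_k\|\le C\big(\|w_k-w_{k-1}\|+(1-b_{k-1})\theta_{k-1}+\eps_k\big).
\]
The result follows from $1-b_{k-1}\le\eta+|b_{k-1}-b|$ and \eqref{eq:epssum}.
\end{proof}

\subsection{Global convergence and accelerated rates}

The last ingredient is a version of the usual finite length argument \cite{AB} that does
not require a monotone energy. For \L ojasiewicz arguments applied to S-SHOPM itself, see \cite{KP}.

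\begin{lemma}\label{lem:length}
Suppose $f_k\to f_*$, and that for some $A>0$ and all $k\ge1$,
\begin{equation}\label{eq:tail}
T_k:=\sum_{j\ge k}\theta_j^2\le A\big(|f_*-f_k|+\theta_k^2+\theta_{k-1}^2\big).
\end{equation}
Then $\sum_k\theta_k<\infty$, so the iterates converge.
\end{lemma}

\begin{proof}
Let $t_k=(\theta_k^2+\theta_{k-1}^2)^{1/2}$, so that $t_k^2=T_{k-1}-T_{k+1}\to0$. By theorem \ref{thm:loj},
\eqref{eq:gp} and \eqref{eq:tail}, there is $A'$ with $T_{k-1}^\nu\le A't_k$ for large $k$; here we used
$\nu\ge\frac12$. If $t_k>0$, concavity gives
\[
t_k\le A'\,\frac{T_{k-1}-T_{k+1}}{T_{k-1}^{\nu}}\le\frac{A'}{1-\nu}\big(T_{k-1}^{1-\nu}-T_{k+1}^{1-\nu}\big).
\]
The right side is nonnegative and summable.
\end{proof}

\begin{theorem}\label{thm:main}
There are absolute constants $C_0,C_1$ with the following property. Let $\A\in\R^{[m,n]}$ be a nonzero
symmetric tensor with $m\ge3$ and $n\ge2$, and let $|\alpha|\ge C_0\beta(\A)$. Then for every $x_0\in\Sigma$
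and every sequence $\gamma_k\in[-1,0]$, algorithm \ref{alg:es} is well defined, and the following hold.
\begin{itemize}
\item[(a)] The residuals $r_k$ tend to zero, $\lambda_k$ converges to some $\lambda_*$, and every
accumulation point of $(x_k)$ is an eigenvector for $\lambda_*$. The whole sequence $(x_k)$
converges if $\inf_k\gamma_k>-1$, or if some accumulation point is an isolated eigenvector.
\item[(b)] If an accumulation point $x_*$ is stable and $\gamma_k\to\gamma$, then
$\limsup_k\|x_k-x_*\|^{1/k}\le\rho_\gamma$, with $\rho_\gamma$ as in theorem \ref{thm:PS}.
\item[(c)] $\sum_{k\ge0}\|r_k\|^2\le C_1\|\A\|^2|\alpha|/\beta$.
\item[(d)] If $K\ge2$ and $\gamma_k=-1+K^{-1/7}$ for $K$ consecutive indices $k$, then at one of these indices
\[
\|r_k\|\le C_1\|\A\|\sqrt{|\alpha|/\beta}\;K^{-4/7}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Take $C_0=2/\delta_0^2$. Then $\delta\le\delta_0$ by \eqref{eq:units}, and proposition
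\ref{prop:energy} applies. With $k_0=0$ it gives
\begin{equation}\label{eq:total}
\sum_{k\ge0}\big((1-b_k)\theta_k^2+\theta_k^4+\|g_k\|^2\big)\le C\delta^2/m^2 .
\end{equation}
Together with \eqref{eq:units}, this proves (c). It also shows that $\theta_k\to0$ and $r_k\to0$.

For (a), inequality \eqref{eq:energy} gives $\inf_{k_1\ge k_0}f_{k_1}\ge f_{k_0}-o(1)$ as
$k_0\to\infty$. Hence $\liminf f_k\ge\limsup f_k$, and $\lambda_k=m\alpha f_k$ converges. By continuity,
accumulation points are eigenvectors for the limit. They form a connected set, because $\Sigma$ is compact and
$\theta_k\to0$. So if one of them is an isolated eigenvector, it is the limit. If $\sup b_k<1$, then
$\kappa_k$ is bounded away from zero. Letting $k_1\to\infty$ in \eqref{eq:energy} and using \eqref{eq:gp}
then gives \eqref{eq:tail}, and lemma \ref{lem:length} applies.

For (b), part (a) shows $x_k\to x_*$. The errors $\epsilon_k=(x_k-x_*,x_{k-1}-x_*)$ satisfy
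$\epsilon_{k+1}=J_\gamma\epsilon_k+o(\|\epsilon_k\|)$. For each $\rho'>\rho_\gamma$, there is a
norm in which $J_\gamma$ has operator norm less than $\rho'$. In that norm
$\|\epsilon_{k+1}\|\le\rho'\|\epsilon_k\|$ for large $k$, which proves (b).

For (d), let the indices be $k_0\le k<k_0+K$, and let $\eta=K^{-1/7}$. Later parameters do not affect these
iterates, so we may assume $b_j=b=1-\eta$ for all $j\ge k_0$. Then \eqref{eq:total} gives
$\sum_{j\ge k_0}\theta_j^2\le C(\delta/m)^2/\eta$.

Consider the indices $k$ with $k_0+K/2\le k<k_0+K$; there are at least $K/3$ of them. We have $\theta_j\le3\delta/m$ and
$\eta K=\eta^{-6}$. Hence $Y_k$, $\omega^k\theta_1$, and the part of $M_k$ coming from $i<k_0$ are each at most
\[
C(\delta/m)\,\eta^{-1}e^{-\eta K/16}\le C(\delta/m)\,\eta^4 .
\]
The rest of $M_k$ is a convolution with a kernel of sum at most $C/\eta$. By Young's convolution
inequality, the mean of $\eta^{-2}\theta_{k-1}^2+M_k^2$ over these $k$ is at most
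\[
C(\delta/m)^2\big(\eta^{-3}K^{-1}+\eta^8\big)\le C(\delta/m)^2\eta^4 .
\]
At an index where the mean is not exceeded, \eqref{eq:res} gives $\|g_k\|\le C(\delta/m)\eta^4$.
Multiplying by $|\alpha|$ and using \eqref{eq:units} proves (d).
\end{proof}

\begin{remark}
The number of steps need not be known in advance. With $\gamma_k=-1+2^{-j/7}$ for
$2^j\le k<2^{j+1}$, part (d) gives \eqref{eq:introrate} for all $K$ at once. As for S-SHOPM, the
limit need not be stable, since $x_0$ may itself be an unstable eigenvector.
\end{remark}

% ------------------------------------------------------------------
\section{Dynamic parameter selection}\label{sec:dynamic}

We now return to the full range $|\alpha|>\beta$, where we limit the extrapolation by the curvature
observed in the last step. Adapting momentum to local convexity is a known device; see for instance
\cite{MOPS}. Let $F(x)=\frac12\|x\|^2+f(x)$, so that $\nabla F=G$, and define
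\[
D_k=F(x_k)-F(x_{k-1})-\ip{G_{k-1}}{w_k},\qquad
\hat b_k=\frac{2D_k\max\{\|G_k\|-2\|p_k\|,0\}}{\|p_k\|^2},
\]
with $\hat b_k=1$ if $p_k=0$. By \eqref{eq:ball}, $\frac\sigma2\|w_k\|^2\le D_k\le\|w_k\|^2$. Since
$F(x_k)-F(x_{k-1})=(\lambda_k-\lambda_{k-1})/(m\alpha)$, computing $\hat b_k$ takes $O(n)$ operations and no
additional tensor-vector product.

\begin{algorithm}[Capped ES-SHOPM]\label{alg:cap}
Given target parameters $\tilde\gamma_k\in[-1,0]$, run algorithm \ref{alg:es} with
$\gamma_k=\max\{\tilde\gamma_k,-\hat b_k\}$.
\end{algorithm}

\begin{theorem}\label{thm:cap}
Let $|\alpha|>\beta(\A)$. For every $x_0\in\Sigma$, algorithm \ref{alg:cap} is well defined, and parts (a) and
(b) of theorem \ref{thm:main} hold with $\tilde\gamma_k$ in place of $\gamma_k$. If the iterates converge to a stable
eigenvector, then $\gamma_k=\tilde\gamma_k$ for all large $k$. If $K\ge2$ and $\tilde\gamma_k=-1+K^{-1/7}$ for all $k$, then
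\begin{equation}\label{eq:caprate}
\min_{k<K}\|r_k\|\le C\,(1-\beta/|\alpha|)^{-3}\,\|\A\|\sqrt{|\alpha|/\beta}\;K^{-4/7}.
\end{equation}
\end{theorem}

\begin{proof}
If $b_kp_k=0$, then $u_{k+1}=G_k\ne0$. Otherwise $\|G_k\|>2\|p_k\|$, so
$\|u_{k+1}\|\ge\|G_k\|-\|p_k\|>0$, and
\[
\frac{b_k^2\|p_k\|^2}{2\|u_{k+1}\|}\le b_kD_k\,\frac{\|G_k\|-2\|p_k\|}{\|G_k\|-\|p_k\|}
\le b_kD_k\Big(1-\frac{\|p_k\|}4\Big).
\]
The outer inequality also holds if $b_kp_k=0$. Let $L_k=F(x_k)-D_k$, so that
$L_{k+1}-L_k=D_k+\ip{G_k}{w_{k+1}}$. Substitute $G_k=u_{k+1}-b_kp_k$, complete the square, and use $\|p_k\|\le3$:
\begin{align}
L_{k+1}-L_k&=D_k+\tfrac12\|u_{k+1}\|\,\|w_{k+1}\|^2-b_k\ip{p_k}{w_{k+1}}\nonumber\\
&\ge D_k\big(1-b_k+b_k\|p_k\|/4\big)\ge D_k\max\{1-b_k,\|p_k\|/4\}.\label{eq:L}
\end{align}
Thus $L_k$ is nondecreasing, and it is bounded by $\max_\Sigma F$. It follows that $\theta_k\to0$, that $f_k$
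converges to some $f_*$, and by \eqref{eq:gp} that $r_k\to0$. Summing \eqref{eq:L} gives
\begin{equation}\label{eq:Dsum}
\sum_{j\ge k}(1-b_j)D_j\le f_*-f_k+D_k .
\end{equation}
This implies \eqref{eq:tail} when $\inf\tilde\gamma_k>-1$. Part (a) now follows as before.

Next we estimate the cap, using the notation of subsection \ref{sub:res} with $J=J(x_k)$. By \eqref{eq:pJ}
and Taylor's formula with integral remainder,
\[
\|p_j\|^2=\ell_k^2\|Jw_j\|^2+O(m\Delta_j\theta_j^2),\qquad
2D_j=\ell_k\ip{Jw_j}{w_j}+O(m\Delta_j\theta_j^2).
\]
Also $\|G_j\|-2\|p_j\|\ge\ell_k-C\Delta_j$. Hence, for every $\tau\in[0,1]$,
\begin{equation}\label{eq:capest}
(\tau-\hat b_j)\|p_j\|^2\le\ell_k^2\big(\tau\|Jw_j\|^2-\ip{Jw_j}{w_j}\big)+Cm\Delta_j\theta_j^2 .
\end{equation}
Suppose the limit is stable. Then $\|J(x_k)\|\le\rho'$ for some $\rho'\in(0,1)$ and all large $k$, so
$\ip{Jw_k}{w_k}\ge\|Jw_k\|^2/\rho'$. For $j=k$ and $\tau=1$, the right side of \eqref{eq:capest} is at most
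$(1-1/\rho'+o(1))\|p_k\|^2$. Thus $\hat b_k\ge1$ for large $k$, and (b) follows as before.

For \eqref{eq:caprate}, let $\eta=K^{-1/7}$ and $b=1-\eta$. We must bound $Y_k$. Let $\Pi$ be the spectral
projector of $J$ for the eigenvalues that are at least $1/b$. Put $y_j=\Pi w_j$ and
$X_j=\sqrt b\,\|Jy_j\|-\|y_j\|\ge0$. Then
\[
b\|Jw_j\|^2-\ip{Jw_j}{w_j}\le b\|Jy_j\|^2-\|y_j\|^2\le5\theta_jX_j .
\]
So \eqref{eq:capest} with $\tau=b$ gives $0\le(b-b_j)\theta_j\le C\sigma^{-2}(X_j+\eps_j)$. Applying $\Pi$ to
\eqref{eq:rec} gives
\[
(1+b_j)\|Jy_j\|\le\|y_{j+1}\|+b_{j-1}\|Jy_{j-1}\|+C\eps_j ,
\]
which holds trivially for $j\le0$ as well. Multiply by $\omega^{|j-k|+1}\le\omega^{|j\pm1-k|}$, sum over $j$, and
use \eqref{eq:epssum}:
\[
\sum_j\omega^{|j-k|}\Big(\big(\omega(1+b_j)-b_j\big)\|Jy_j\|-\|y_j\|\Big)\le CmM_k^2 .
\]
Since $\omega(1+b_j)-b_j\ge1-\eta/2\ge\sqrt b$, the left side is at least $\sum_j\omega^{|j-k|}X_j$. Hence
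$Y_k\le C\sigma^{-2}mM_k^2$.

By \eqref{eq:Dsum} with $k=0$, we have $\sum_j\theta_j^2\le C(\delta/m)^2/(\sigma\eta)$. As in the proof of
theorem \ref{thm:main}(d), Young's convolution inequality gives an index $K/2\le k<K$ with
$\eta^{-2}\theta_{k-1}^2+M_k^2\le C\sigma^{-1}(\delta/m)^2\eta^4$. Moreover, $\omega^k\le C\eta^4$ and
$\theta_1\le\|g_0\|/\ell_0\le2\delta^2/m$. Since $\delta^2\le\frac32$, proposition \ref{prop:res} gives
$\|g_k\|\le C\sigma^{-3}(\delta/m)\eta^4$. By \eqref{eq:units}, this proves \eqref{eq:caprate}.
\end{proof}

Because both theorems allow variable parameters, they apply to the dynamic method DES-SHOPM of
\cite[algorithm 4.2]{PS}. We take its eigenvalue estimate to be $\lambda_k=\A x_k^m$. Its parameter is then
\[
\gamma_k^{dyn}=\frac{\rho_k-2+2\re\sqrt{1-\rho_k}}{\rho_k},\qquad
\rho_k=\lambda_{\max}\left(\frac{(m-1)(\A x_k^{m-2}-\lambda_kx_kx_k^T)+\alpha P_k}{\lambda_k+\alpha}\right).
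\]

\begin{corollary}\label{cor:des}
From any $x_0\in\Sigma$, run either algorithm \ref{alg:es} with $|\alpha|\ge C_0\beta$ and $\gamma_k=\gamma_k^{dyn}$, or
algorithm \ref{alg:cap} with $|\alpha|>\beta$ and $\tilde\gamma_k=\min\{\gamma_k^{dyn},0\}$. Then $r_k\to0$ and
$\lambda_k$ converges to an eigenvalue. The iterates converge if $\A$ has finitely many $Z$-eigenvectors. If
some accumulation point $x_*$ is stable, then
\[
\limsup_k\|x_k-x_*\|^{1/k}\le1-\sqrt{1-\rho(J(x_*))}.
\]
\end{corollary}

\begin{proof}
The matrix defining $\rho_k$ has a positive quadratic form on $x_k^\perp$ by \eqref{eq:ball}, so $\rho_k>0$. We have
$\gamma_k^{dyn}=-(1-\sqrt{1-\rho_k})/(1+\sqrt{1-\rho_k})$ if $\rho_k\le1$, and $\gamma_k^{dyn}=1-2/\rho_k$
otherwise. Thus $\gamma_k^{dyn}\ge-1$. In the first setting the matrix is $P_k+O(\delta^2)$, so $\rho_k\le2$ and
$\gamma_k^{dyn}\le0$ for $\delta_0$ small. Part (a) therefore applies in both settings. If $x_*$ is a stable
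accumulation point, then $x_k\to x_*$ and the matrix tends to $J(x_*)$. Hence
$\gamma_k^{dyn}\to\gamma_{opt}$, and part (b) applies.
\end{proof}

% ------------------------------------------------------------------
\section{Examples}\label{sec:examples}

\subsection{Example 1: slow convergence without extrapolation}

The first example shows that the rate $K^{-4/7}$ is not available to the base method. It allows any
nonnegative shifts, and so it includes the convex case of the adaptive method of \cite{KM14}. For the concave
case, replace $\A$ by $-\A$.

\begin{prop}\label{prop:lower}
For every $m\ge3$ and $K\ge1$ there are a nonzero symmetric $\A\in\R^{[m,n]}$, with $n=\lceil\sqrt K\rceil+2$, and
$x_0\in\Sigma$ with the following property. If $x_{k+1}$ is the normalization of $\A x_k^{m-1}+\alpha_kx_k$, with
arbitrary $\alpha_k\ge0$, then $\|r(x_k)\|\ge c\|\A\|/\sqrt{mK}$ for all $k\le K$.
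\end{prop}

\begin{proof}
Let $N=\lceil\sqrt K\rceil$, write $x=(t,y)\in\R\times\R^{N+1}$, and put
$\Lambda=\operatorname{diag}(1+i/N)_{i=0}^N$. Define $\A$ by $\A x^m=t^{m-2}y^T\Lambda y$. Then $\|\A\|\le4/m$ and
\[
\A x^{m-1}=\Big(\tfrac{m-2}m\,t^{m-3}y^T\Lambda y,\ \tfrac2m\,t^{m-2}\Lambda y\Big).
\]
Let $\zeta_k=\sqrt{(m-2)/2}\,\|y_k\|/t_k$. Choose $x_0$ with $\zeta_0=1$ and $y_0$ a positive multiple of
$(e^{-i^2/2})_{i=0}^N$. All iterates then have positive entries. Put $\hat y_k=y_k/\|y_k\|$,
$\mu_k=\hat y_k^T\Lambda\hat y_k\in[1,2]$ and $s_k=\|\Lambda\hat y_k-\mu_k\hat y_k\|$.

The squared entries of $\hat y_k$ form a probability distribution on $\{0,\ldots,N\}$ with variance $N^2s_k^2$. They are
proportional to $e^{H_k(i)}$, where
\[
H_k(i)=-i^2+2\sum_{j<k}\log(\tau_j+1+i/N),\qquad\tau_j=m\alpha_j/(2t_j^{m-2})\ge0 .
\]
For $k\le N^2$, we have $-4\le H_k''\le-2$ on $[0,N]$ and $H_k'(0)\ge0\ge H_k'(N)$. So $H_k'$ vanishes at some
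$i_*\in[0,N]$, and
\[
-2(i-i_*)^2\le H_k(i)-H_k(i_*)\le-(i-i_*)^2 .
\]
Two consecutive integers of $[0,N]$ lie within distance $1$ of $i_*$. Each has probability at least $c$, and the
tails are Gaussian. Hence $c/N\le s_k\le C/N$.

With $z=\frac2mt_k^{m-2}\mu_k>0$, one step gives
\[
\zeta_{k+1}=\zeta_k\,\frac{z+\alpha_k}{z\zeta_k^2+\alpha_k}
\left(1+\frac{z^2s_k^2}{\mu_k^2(z+\alpha_k)^2}\right)^{1/2}.
\]
The middle factor lies between $1$ and $\zeta_k^{-2}$, so $|\log\zeta_{k+1}|\le|\log\zeta_k|+s_k^2/2$. Therefore
$|\log\zeta_k|\le C$ for $k\le N^2$. Since $t_k^{-2}=1+2\zeta_k^2/(m-2)$, we get $t_k^{m-2}\ge e^{-\zeta_k^2}\ge c$ and
$\|y_k\|\ge c/\sqrt m$. The $y$-component of the residual now gives
\[
\|r(x_k)\|\ge\tfrac2m\,t_k^{m-2}\|y_k\|\,s_k\ge c\,m^{-3/2}/N\ge c\|\A\|/\sqrt{mK}.\qedhere
\]
\end{proof}

\subsection{Example 2: a cycle from an arbitrary first step}

Theorem \ref{thm:main} fails, for every value of $C_0$, if the recurrence may be started from an arbitrary pair
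$x_0,x_1$. Identify $\R^2$ with $\mathbb C$, and for $z\in\mathbb C$ let $\A x^m=\re(\bar zx^m)$. Then
$\A x^{m-1}=z\bar x^{m-1}$ and $\|\A\|=|z|$. Take $\alpha=1$, $\gamma=-b\in(-1,0)$, $m\ge5$ and $\theta=2\pi/m$. At
the points $x_k=e^{\mathrm ik\theta}$ we have $G_k=(1+z)x_k$, and so
\[
u_{k+1}=(1+z)(1+b-be^{-\mathrm i\theta})\,x_k .
\]
Let $\phi=\theta-\arg(1+b-be^{-\mathrm i\theta})$. Then $0<\phi<\theta$ and $\phi=(1-b)\theta+O(\theta^3)$. With
$z=\mathrm i\tan\phi$, the normalization of $u_{k+1}$ is $x_{k+1}$. The points $x_k$ thus form a cycle of length $m$, on which
$\|r_k\|=\|\A\|$. Yet $\beta/\alpha=O(1-b+m^{-2})$ can be arbitrarily small. The induction in proposition
\ref{prop:energy} shows that, when $|\alpha|\ge C_0\beta$, algorithm \ref{alg:es} never gains enough speed to reach such a cycle.

% ------------------------------------------------------------------
\section{Conclusion}

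We showed that for $|\alpha|\ge C_0\beta$, ES-SHOPM converges from every starting vector for every constant parameter in
$(-1,0]$, and that its dynamic version attains the rate $1-\sqrt{1-\rho}$ at any stable limit. For the same shifts, a suitable parameter gives the
dimension-free residual bound $O(K^{-4/7})$, which S-SHOPM cannot match. With an explicit cap on the parameter, these
conclusions extend to all $|\alpha|>\beta$.

The value of $C_0$ that our estimates would produce is far too large for practical use, and we do not know whether the
uncapped method converges for every $|\alpha|>\beta$. We also leave open whether $4/7$ is the best exponent for ES-SHOPM, and whether
the results extend to adaptively chosen shifts.

\end{document}
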